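# EXACT ARC REVERSAL WITH AUXILIARY NODES: CONSTRUCTIONS AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A probabilistic model is usually assessed in one direction and used in the other. Shachter [1985] showed how to pass between the two within the language of influence diagrams, reversing arcs and removing nodes until the observations precede the variable of interest. The answer is again a diagram, so it can be simulated forward in a fixed number of steps or built into a larger model. The price is a new table with a row for every combination of the relevant observations.

This paper asks how much of that price can be avoided if the answer may contain auxiliary nodes but must remain finite and exact. There are three results. Each lower bound holds for almost every choice of the original probabilities.

1. **One reversal.** Suppose the reversed table has $R$ rows and the answer may use $B$ copies of the original nodes. Then $\Theta(R/B)$ newly computed irrational numbers are necessary and sufficient, however they are computed. This assumes that the two nodes' sets of other predecessors are nested, that the probabilities are bounded below by a constant, and that $B$ lies between a constant and $R$.

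2. **A binary query in any diagram.** The graph and sample spaces determine a number $T$ of rows that the usual answer must have. For bounded treewidth and probabilities at least $2^{-L}$, there is an exact answer of size $\sqrt T$ times a polynomial in $L$ and the size of the model. Up to that polynomial, this is optimal among answers whose entries are rational functions of the original entries, of degree at most the answer's size. For probabilities at least $2^{-L}$, a single arc between binary nodes can also be reversed in nearly linear size, times a polynomial in $L$, where the usual table can be quadratic.

3. **Unrestricted entries.** For a naive Bayes model with $n$ binary findings, every exact answer has size $\Omega(n^2/\log n)$. If only irrational numbers are counted, and they may be used in polynomially many nodes, this order is attained.

All three results concern exact representation. They do not bound the cost of approximation, and the constructions save space rather than preprocessing time.

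Which tables a query needs was settled by Geiger, Verma and Pearl [1990] and Shachter [1998]. Cheuk and Boutilier [1997] keep reversed tables small when the original tables have repeated rows, and Heckerman and Breese [1996] use auxiliary nodes to decompose special tables such as the noisy-OR. Webb et al. [2018] invert a network with a minimal set of arcs on its own nodes, which for naive Bayes still leaves a table of $2^n$ rows. We know of no smaller exact diagram in earlier work for a generic model of this kind. Chan and Darwiche [2003] reach size $O(2^{n/2})$, but only for the thresholded decision.

Bernoulli factories (Keane and O'Brien [1994], Mossel and Peres [2005], Paes Leme and Schneider [2022]) can sample quotients exactly, but they need an unbounded number of trials and so give no finite diagram. The closest work on bounded sampling is Feldman et al. [1993], who trade time against the number of coin biases in generating fair dice. Our constructions borrow from Montgomery [1987] the idea of sharing one reciprocal among many denominators. The first result has the same shape as the trade-off between advice and probes in Yao [1990], although its proof is algebraic. The third uses the method of counting conjugates due to Heintz and Sieveking [1980].

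Section 2 defines solutions and their costs. Section 3 reverses a single arc, and Section 4 extends the method to a solution procedure. The lower bounds are in Section 5, and Section 6 describes what remains open.

## 2. BASIC FRAMEWORK

An influence diagram has $n$ nodes in an acyclic graph. Node $v$ has a variable $x_v$ with finite sample space $\Omega_v=\{0,1,\ldots\}$ of at least two values, direct predecessors $C(v)$, and a table $\pi_v$. The set $W(J)$ consists of the nodes with a directed path, possibly trivial, to $J$.

The *parameters* $\theta$ are the entries $\pi_v(s\mid\cdot)$ with $s\ne0$. The diagram is *generic* if they are algebraically independent over $\mathbb Q$. Almost every choice of tables is generic.

A *solution* for $P\{x_0\mid x_K\}$ is a finite diagram with input nodes $K$, which have no predecessors, an output node, and any auxiliary nodes. When the inputs are set to any $k\in\Omega_K$, the output must have exactly the distribution $P\{x_0\mid x_K=k\}$. Both the graph and the tables of a solution may depend on $\theta$ in any way.

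A *replica* of an original node $v$ is an auxiliary node with table $\pi_v$ and any predecessors that have the right sample spaces. It can be simulated by someone who can sample from $\pi_v$ without knowing its entries. We use the following costs.

- The *size* is the total number of table entries.
- $B$ is the number of replicas.
- The *new numbers* $z_1,\ldots,z_m$ are the distinct irrational parameters of the nodes other than inputs and replicas. The number of such nodes that use a new number is $U$.
- The *degree* is at most $\Delta$ if every new number is the value at $\theta$ of a quotient of polynomials over $\mathbb Q$ of degree at most $\Delta$.

Both $m$ and $U$ are at most the size.

**Proposition.** Polynomial Form.
For each input $k$, each output probability of a solution is a polynomial in $z$ and $\theta$ with rational coefficients, of degree at most $U$ in $z$ and at most $B$ in $\theta$.

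*Proof:*
It is a sum of products containing one entry from each table, and each entry is an affine function of that table's parameters. □

Solutions will be described as sampling procedures with a fixed bound on the number of steps. Such a procedure becomes a diagram when each random draw and each deterministic step is made a node. A *coin* is a binary random variable, and its *bias* is the probability of heads.

## 3. TRANSFORMATIONS

The obstacle to a finite solution is the division in Bayes' Theorem. The following lemma performs a whole group of divisions up to one common factor.

**Lemma.** Reciprocals.
For each $l$ in a finite set $G$, suppose independent trials are available with success probability $y_l>0$, and let $t_l$ be the time of the first success. Let $\Lambda\subset\{1,\ldots,r\}^G$ and $D=P\{t\in\Lambda\}$. Then for any $k\in G$ there is a coin of bias
$$\frac{D}{r\,y_k}.$$
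It uses at most $r$ trials for each $l$. If $\Lambda=\{t:\sum_l t_l\le r\}$, it uses at most $r-1$ trials in all.

*Proof:*
Draw $u$ uniformly from $\{1,\ldots,r\}$. Declare heads if the first $u-1$ trials at $k$ fail and the vector $t$, with $u$ in place of $t_k$, lies in $\Lambda$. This can be decided within the stated number of trials. Now
$$D=\sum_{t\in\Lambda}\ \prod_{l\in G}y_l(1-y_l)^{t_l-1},$$
and the probability of heads is the same sum with the factor $y_k$ replaced by $1/r$. □

Consider an arc from $i$ to $j$, with no other directed path from $i$ to $j$. Let $K=(\{j\}\cup C(i)\cup C(j))\setminus\{i\}$, and for $k\in\Omega_K$ put
$$a_s(k)=\pi_i(s\mid k)\,\pi_j(k_j\mid s,k),\qquad p_s(k)=a_s(k)\Big/\sum_{s'}a_{s'}(k).$$
A *reversal* of the arc is a solution whose output has distribution $p(k)$. The other table produced by the usual reversal, that of $x_j$, needs only one replica of each node.

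**Theorem.** Reversal with Replicas.
Suppose $a_0(k)\ge\delta>0$ for all $k$. For any integer $g\ge1$, let $r=\lceil\max\{2g,\,16\ln(24/\delta)\}/\delta\rceil$. Then there is a reversal with $B\le4r$ and $m\le\lceil|\Omega_K|/g\rceil$.

*Proof:*
A trial at $l\in\Omega_K$ draws $s$ from a replica of $i$ and then draws from a replica of $j$, with the other predecessors set according to $l$. The trial is *accepted* if the second draw equals $l_j$. It is therefore accepted with value $s$ with probability $a_s(l)$.

Divide $\Omega_K$ into $\lceil|\Omega_K|/g\rceil$ groups of at most $g$ elements. For a group $G$, use $\Lambda=\{t:\sum t_l\le r\}$. Let $D$ be the probability of $\Lambda$ when success means acceptance, and $D'$ its probability when success means acceptance with value 0.

In both cases each trial succeeds with probability at least $\delta$. Since $r\delta\ge2g$, the Chernoff bound shows that $1-D$ and $1-D'$ are at most $e^{-r\delta/8}$. Since $ue^{-u/16}<6$ for all $u\ge0$,
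$$re^{-r\delta/8}\le(6/\delta)\,e^{-r\delta/16}\le1/4 .$$
Hence $D,D'\ge3/4$, and
$$\gamma=\frac{r(1-D)}{DD'}$$
lies in $[0,1]$. This is the only new number for $G$.

On input $k\in G$, visit the members of $G$ in a fixed order and run trials at each until one is accepted. If this is not completed within $r$ trials, output 0. Otherwise let $s$ be the value accepted at $k$. It has distribution $p(k)$ and is independent of the waiting times. If $s\ne0$, output $s$.

If $s=0$, flip a coin of bias $\gamma$, flip the coin of bias $D'/(ra_0(k))$ given by the lemma, and run one more trial at $k$. If both coins are heads and the trial is accepted, output its value. Otherwise output 0.

An output $s\ne0$ has probability
$$Dp_s+Dp_0\cdot\gamma\cdot\frac{D'}{ra_0}\cdot a_s=Dp_s+(1-D)\,p_0\frac{a_s}{a_0}=p_s .$$
Output 0 therefore has probability $p_0$. At most $2r$ trials are used, each with two replicas. □

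## 4. SOLUTION PROCEDURE

Now consider $p(k)=P\{f(x_J)=1\mid x_K=k\}$. Throughout, $J$ is nonempty and disjoint from $K$, and $f$ takes values in $\{0,1\}$ and depends on each of its arguments.

In the graph on $W(K)$, delete the arcs that leave nodes of $K$. A connected component of the remainder is a *block* if it contains an unobserved node. Every node of a block has a directed path within it, possibly trivial, whose last node is observed and whose other nodes are not.

A block $H$ is *active* if one of its unobserved nodes has a directed path to $J$, possibly trivial, that avoids $K$. Put
$$K(H)=K\cap(H\cup C(H)),\qquad T=\max_{H\text{ active}}|\Omega_{K(H)}|,$$
with $T=1$ if no block is active.

Let $V$ be the union of the active blocks and $W(J)\setminus W(K)$. It contains $J$ and every unobserved direct predecessor of its nodes. With $x_K=k$, and sums taken over the unobserved variables of $V$ or $H$, define
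$$A(k)=\sum_x f(x_J)\prod_{v\in V}\pi_v,\qquad Z(k)=\sum_x\prod_{v\in V}\pi_v,\qquad Z_H(k)=\sum_x\prod_{v\in H}\pi_v .$$

The tables outside $W(J\cup K)$ sum to one. Those in $W(K)\setminus V$ involve no unobserved variable of $V$, so they cancel in the conditional probability. In $Z$, the tables of $W(J)\setminus W(K)$ also sum to one. Thus, for positive tables,
$$p(k)=A(k)/Z(k),\qquad Z(k)=\prod_{H\text{ active}}Z_H(k).$$
Each $Z_H$ is at most one and depends only on the coordinates in $K(H)$.

Let $S$ be the size of the original diagram, including the table of $f$, and let $q$ be the size of its largest sample space. Join two unobserved nodes of $V$ if they occur together in a table of $V$ or in $J$, and let $w$ be the treewidth of this graph. Variable elimination evaluates each of the sums above, for a given $k$, in $O(nq^{w+1})$ additions and multiplications (Dechter [1999]).

**Theorem.** Small Solutions.
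Suppose every entry of every $\pi_v$ is at least $2^{-L}$, where $L$ is an integer. For each integer $g$ with $1\le g\le T$, there is a solution without replicas of size
$$(T/g+g\,q^w)\cdot\mathrm{poly}(S,L)$$
and degree $O(ng\log 2g)$.

*Proof:*
Let $\rho=2^{nL}$. Each sum above has at most $\rho$ terms, and each product of entries is at least $1/\rho$. Since $f$ is not constant,
$$1/\rho\le Z,Z_H\le1,\qquad p\le1-1/\rho .$$
Let $r$ be the least power of two with $r\ge8\ln 2g$, let $\mu=(2r)^n\rho^2$, and let $\eta$ be the largest power of two not exceeding $1/(8n\rho\mu)$.

Round each entry down to a multiple of $\eta$, and write a tilde for quantities computed from the rounded entries. These entries are still at least $2^{-L}$.

*Coins for sums.* Consider a sum $\Phi=\sum_x c(x)\prod_v\pi_v$ of the kind above, with dyadic coefficients $|c(x)|\le\mu$ and with $\tilde\Phi\in[1/4,1/2]$. Independently for each entry, raise $\tilde\pi$ by $\eta$ with probability $(\pi-\tilde\pi)/\eta$, and evaluate the sum at the resulting entries. Call the value $\hat\Phi$.

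No product contains an entry twice, so $E\hat\Phi=\Phi$. All entries remain in $[0,1]$, so
$$|\hat\Phi-\tilde\Phi|\le\rho\mu n\eta\le1/8 .$$
Thus $\hat\Phi$ is a dyadic number in $[1/8,5/8]$. Declaring heads with probability $\hat\Phi$, using fair bits, gives a coin of bias exactly $\Phi\in[1/8,5/8]$.

*The denominator.* For an active block $H$ and $l\in\Omega_{K(H)}$, let $e_H(l)$ be the power of two for which $e_H(l)\tilde Z_H(l)\in[1/4,1/2)$. It is at most $\rho$, so we have trials with success probability $y_l=e_H(l)Z_H(l)\in[1/8,5/8]$.

Divide $\Omega_{K(H)}$ into at most $\lceil T/g\rceil$ consecutive groups of at most $g$ elements. For each group $G$, apply the Reciprocals lemma with $\Lambda=\{1,\ldots,r\}^G$. Here
$$D=\prod_{l\in G}\bigl(1-(1-y_l)^r\bigr)\ge1-ge^{-r/8}\ge1/2 .$$
Give the group a coin of bias $1/(2D)$. This coin and the coin of the lemma are both heads with probability $1/(2ry_l)$.

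Doing this independently in every active block, and requiring heads in all, gives a coin of bias
$$\frac1{\Gamma Z(k)},\qquad\text{where }\ \Gamma=\prod_{H\text{ active}}2r\,e_H(k)\le\frac{(2r)^n}{Z(k)}\le\frac\mu\rho .$$

*The numerator.* Let $\alpha$ be the largest multiple of $1/(4\mu)$ with $\mu(\tilde A-\alpha\tilde Z)\ge1/4$. Since $1/\rho\le\tilde A\le\tilde Z\le1$, we have $0\le\alpha\le1$ and $\mu(\tilde A-\alpha\tilde Z)\le1/2$. Taking $c(x)=\mu(f(x_J)-\alpha)$ gives a coin of bias $\mu(A-\alpha Z)$. This bias is positive, so $\alpha<p\le1-1/\rho$, and hence $\alpha+\Gamma/\mu\le1$.

*The output.* With probability $\alpha$, output 1. With probability $\Gamma/\mu$, flip the numerator and denominator coins and output 1 if both are heads. In all other cases output 0. The probability of output 1 is
$$\alpha+\frac\Gamma\mu\cdot\mu(A-\alpha Z)\cdot\frac1{\Gamma Z}=\frac AZ .$$

*The cost.* At most $ngr+1$ coins for sums are flipped, and $r=O(nL)$ because $g\le T\le\rho$. All arithmetic, including the computation of $e_H$ and $\alpha$ from the input, is on dyadic numbers of $\mathrm{poly}(n,L)$ bits. Each such coin therefore takes $q^w\,\mathrm{poly}(S,L)$ Boolean gates and random bits, each of which is a node of constant size. Storing and selecting the group coins takes size $(T/g)\,\mathrm{poly}(S,L)$.

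The new numbers are the rounding probabilities, of degree one, and the numbers $1/(2D)$, of degree at most $ngr$. □

For example, a naive Bayes model has a binary hypothesis as the sole predecessor of $n$ binary findings. It forms one block, with $T=2^n$ and $w=0$. Its posterior therefore has an exact solution of size $2^{n/2}\,\mathrm{poly}(n,L)$.

For a single arc, a suitable choice of groups removes almost all of the polynomial overhead.

**Corollary.** Nearly Linear Reversal.
Let $i$ and $j$ be binary nodes whose two tables have $S$ entries, each at least $2^{-L}$. If the arc from $i$ to $j$ is the only directed path between them, it has a reversal of size $S\cdot\mathrm{poly}(L,\log S)$.

*Proof:*
Use the construction above with $V=H=\{i,j\}$. Only two tables enter, so $n$ may be taken to be 2. Build a separate copy for each joint value of $x_j$ and the common predecessors, and let the input select among their outputs.

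Within a copy, let $a$ and $b$ number the values of the remaining predecessors of $i$ and of $j$. By repeating rows, let both range over the integers modulo $M$, where $M$ is the least sufficient power of two. The sum of $M$ over all copies is $O(S)$. Take as groups the $M$ diagonals on which $b-a$ is constant, so that $g=M$.

Every diagonal uses each $a$ once and each $b$ once. We can therefore draw $r$ independent roundings of the entries for every $a$ and every $b$ before looking at the input. One cyclic shift by $b-a$ pairs them correctly and uses each rounding in exactly one trial. The shift takes $O(M\log M)$ two-way switches, each on $\mathrm{poly}(L,\log M)$ bits. The $Mr$ trials, the numerator coin and the $M$ group coins together take size $M\,\mathrm{poly}(L,\log M)$. □

When the two nodes have disjoint sets of other predecessors with $M$ joint values each, $S=6M$, while the usual reversed table has $2M^2$ rows.

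## 5. INFORMATION REQUIRED

The first lower bound places no condition on the new numbers. It rests on the fact that many reciprocals can be polynomials of low degree only if there are many algebraic relations.

We use standard facts about a finitely generated field of transcendence degree one over a subfield (Stichtenoth [2009], Chapter 1). Its places $\nu$, the normalized discrete valuations that vanish on the nonzero elements of the subfield, have positive degrees. For $y\ne0$, only finitely many $\nu(y)$ are nonzero, and $\sum_\nu\deg(\nu)\,\nu(y)=0$. If $y$ is transcendental over the subfield, then $\nu(y)<0$ for some $\nu$.

**Lemma.** Polynomial Reciprocals.
Let $\mathbb F$ be a subfield of $\mathbb R$, let $y_1,\ldots,y_R$ be nonzero reals, and let $\mathbb F(y)$ have transcendence degree $d$ over $\mathbb F$. If every $1/y_a$ is a polynomial in $y$ over $\mathbb F$ of degree at most $B$, then $d\le B(R-d)$.

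*Proof:*
Assume $d\ge1$, and put $\ell_s=\sum_{a=1}^R a^sy_a$ for $0\le s\le d-2$. Any $d-1$ columns of the matrix $(a^s)$ are linearly independent in characteristic zero. Adjoin these $d-1$ elements to $\mathbb F$, with further elements of $\mathbb F(y)$ if necessary, to obtain a subfield $\mathbb F'$ over which $\mathbb F(y)$ has transcendence degree exactly one.

For a place $\nu$ of $\mathbb F(y)$ over $\mathbb F'$, let
$$M_\nu=\max\{0,-\nu(y_1),\ldots,-\nu(y_R)\}.$$
A polynomial of degree at most $B$ in $y$ has valuation at least $-BM_\nu$. The hypothesis therefore gives $\nu(y_a)\le BM_\nu$ for every $a$.

Suppose $M_\nu>0$, and choose $y_*$ among the $y_a$ with valuation $-M_\nu$. The residues of the $y_a/y_*$ form a nonzero vector over the residue field. Since $\ell_s\in\mathbb F'$, each $\ell_s/y_*$ has residue zero, so the matrix $(a^s)$ annihilates this vector. The vector must then have at least $d$ nonzero coordinates. That is, at least $d$ of the $y_a$ have valuation $-M_\nu$, and
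$$\sum_a\nu(y_a)\le M_\nu\bigl(B(R-d)-d\bigr).$$
This inequality also holds when $M_\nu=0$.

Multiply by $\deg(\nu)$ and sum over all places. The left side becomes zero. Some $y_a$ is transcendental over $\mathbb F'$, so $\sum_\nu\deg(\nu)M_\nu>0$. Hence $B(R-d)-d\ge0$. □

**Theorem.** Numbers Needed to Reverse an Arc.
In a generic diagram, every reversal of an arc from $i$ to $j$ satisfies
$$m(B+1)\ \ge\ \max\bigl\{|\Omega_{C(i)}|,\ |\Omega_{C(j)\setminus\{i\}}|\bigr\}.$$

*Proof:*
For the first bound, let $a$ range over $\Omega_{C(i)}$ and put $\theta_a=\pi_i(1\mid a)$. For the second, let $a$ range over $\Omega_{C(j)\setminus\{i\}}$ and put $\theta_a=\pi_j(1\mid x_i=1,a)$. In either case, let $R$ be the number of indices $a$, and let $\mathbb F_0$ be generated over $\mathbb Q$ by all the other parameters.

For each $a$, choose an input $k$ that extends $a$ and has $k_j=1$. At this input, Bayes' Theorem has the form
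$$p_1(k)=\frac{u_a\theta_a}{y_a}=\frac{u_a}{v_a}\Bigl(1-\frac{w_a}{y_a}\Bigr),\qquad y_a=v_a\theta_a+w_a,$$
where $y_a$ is the denominator and $u_a,v_a,w_a\in\mathbb F_0$. In the first case $u_a=\pi_j(1\mid1,k)$ and $v_a=u_a-\pi_j(1\mid0,k)$. In the second, $u_a=v_a=\pi_i(1\mid k)$. These coefficients, and $w_a$, are nonzero polynomials in the other parameters, so they are nonzero by genericity.

The $y_a$ are thus algebraically independent over $\mathbb F_0$. Over $\mathbb F=\mathbb F_0(z_1,\ldots,z_m)$ they have transcendence degree $d\ge R-m$. By the Polynomial Form proposition, each $p_1(k)$, and hence each $1/y_a$, is a polynomial in $y$ over $\mathbb F$ of degree at most $B$. The lemma gives
$$R=d+(R-d)\le(B+1)(R-d)\le(B+1)m.\qquad\square$$

**Corollary.** Replicas Against Numbers.
Suppose the diagram is generic, one of $C(i)$ and $C(j)\setminus\{i\}$ contains the other, and $a_0(k)\ge\delta$ for all $k$. There is a constant $B_0(\delta)$ such that, for $B_0(\delta)\le B\le|\Omega_K|$, the least number of new numbers in a reversal with at most $B$ replicas is $\Theta(|\Omega_K|/B)$. The implied constants depend only on $\delta$.

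*Proof:*
Summing $a_0(k)\ge\delta$ over $k_j$ gives $|\Omega_j|\le1/\delta$. The maximum in the theorem is therefore $|\Omega_K|/|\Omega_j|\ge\delta|\Omega_K|$. For the upper bound, apply Reversal with Replicas with $g=\lfloor\delta B/16\rfloor$. □

The next bound applies to every graph with an active block. The notation is that of Section 4.

**Theorem.** Numbers Needed to Solve an Inference Problem.
If the diagram is generic and has an active block, then every solution of degree at most $\Delta$ satisfies $m\Delta\ge T$, however many replicas it uses.

*Proof:*
Fix an active block $H$ with $|\Omega_{K(H)}|=T$. Regard $A(k)$ and $Z_H(k)$ as polynomials in $\theta$. Each has degree at most one in the parameters of any one table. We establish three facts by evaluating them at deterministic tables. In these evaluations, every node not mentioned is constant, and is equal to its value in $k$ if it is observed.

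*Each $Z_H(k)$ is irreducible and involves every table of $H$.* In a factorization into two factors, each table occurs in at most one factor. Take an arc from $u$ to $v$ in $H$ with $u$ unobserved. Make $x_u$ the constant $s\in\{0,1\}$, and let $v$ test whether $x_u=s'$, for $s'\in\{0,1\}$. Pass the result along a path to the first observed node, possibly $v$ itself, and let that node agree with $k$ exactly when the test succeeds.

Then $Z_H(k)$ is 1 if $s=s'$ and 0 otherwise. Here $s$ affects only $\pi_u$, and $s'$ affects only $\pi_v$. This matrix of values has rank two, so both tables occur, and they occur in the same factor. Such arcs connect $H$, so the other factor is constant.

*If $k$ and $k'$ differ at $u\in K(H)$, then $Z_H(k)$ and $Z_H(k')$ are not proportional.* If $u\in H$, the constant tables give them the values 1 and 0. Otherwise there is a path from $u$ through unobserved nodes of $H$ to an observed $v\in H$. Pass the result of the test $x_u=k_u$ along it. Let $x_v$ equal $k_v$ on success and differ from $k'_v$ on failure. The values are again 1 and 0.

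*$Z_H(k)$ does not divide $A(k)$.* If it did, the quotient would involve no table of $H$, and neither would $p(k)$. Take a path avoiding $K$ from an unobserved $u\in H$ to $J$, ending at its first node $j$ in $J$. Fix the rest of $J$ at values for which $f$ differs on two values of $x_j$. Let the path carry a constant bit chosen by $\pi_u$ to these two values. Every block sum is then 1, and $p(k)$ changes when $\pi_u$ alone changes, a contradiction.

Now let $h$ be the product of the denominators of the $m$ new numbers, so that $\deg h\le m\Delta$. By the Polynomial Form proposition and genericity, $A(k)/Z(k)$ is identically a polynomial divided by a power of $h$. The prime $Z_H(k)$ divides $Z(k)$ but not $A(k)$, so it divides $h$. Thus $h$ has $T$ nonproportional irreducible factors. □

**Corollary.** The Square Root Bound.
For a generic diagram with an active block and entries at least $2^{-L}$, the least value of $\max\{\text{size},\text{degree}\}$ over all solutions lies between $\sqrt T$ and $\sqrt T\,q^w\,\mathrm{poly}(S,L)$.

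*Proof:*
The size is at least $m$, which gives the lower bound. For the upper bound, take $g=\lceil\sqrt T\rceil$ in Small Solutions. □

The degree restriction covers the direct extension of Shachter's procedure. Suppose one first adds $B$ replicas and any nodes with rational tables, and then reverses arcs and removes nodes in any order. Every row that can be reached holds conditional probabilities of the enlarged diagram, which have degree at most $n+B$. Such a procedure must therefore leave at least $T/(n+B)$ new numbers.

Without any restriction on degree, Bayes' Theorem still forces a nearly quadratic increase. In the last theorem, $n$ counts the findings.

**Theorem.** Unrestricted Numbers.
Consider the posterior of the hypothesis in a generic binary naive Bayes model with an even number $n$ of findings.

(a) Every solution without replicas satisfies $m\log_2(U+1)\ge n^2/6$. Consequently, every solution has size $\Omega(n^2/\log n)$.

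(b) For large $n$ and $n^3\le U_0\le2^n$, the least $m$ among solutions without replicas and with $U\le U_0$ is $\Theta(n^2/\log U_0)$. Here no limit is placed on the size of rational tables.

*Proof:*
The posterior is
$$p(k)=1\Big/\Bigl(1+\lambda_0\prod_{v=1}^n\lambda_v^{k_v}\Bigr),$$
where $\lambda_0$ is the odds against the hypothesis when all findings are 0, and $\lambda_v$ is the factor by which finding $v$ changes those odds. The $2n+1$ parameters can be recovered rationally from the $\lambda_v$ and the $n$ probabilities of the findings under the hypothesis. Hence $\lambda_0,\ldots,\lambda_n$ are algebraically independent.

By the Polynomial Form proposition, $p(k)=Q_k(z)$ for polynomials $Q_k$ over $\mathbb Q$ of degree at most $U$. It follows that every $\lambda_v$ lies in $\mathbb Q(z)$, so $m\ge n+1$.

Put $h=n/2$ and $\mathbb E=\mathbb Q(\lambda_0,\ldots,\lambda_h)$. For $x\in\{0,1\}^h$ and $1\le v\le h$, define
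$$\beta_x=\lambda_0\prod_{u=1}^h\lambda_u^{x_u},\qquad\phi(t)=\sum_x\frac1{1+\beta_xt},\qquad c_v=\phi(\lambda_{h+v}).$$
The rational function $\phi$ has $2^h$ simple poles and vanishes at infinity, so its degree is $2^h$. Replacing $c_v$ by $\lambda_{h+v}$, one index at a time, shows that $\mathbb Q(\lambda)$ has degree $2^{h^2}$ over $\mathbb E(c_1,\ldots,c_h)$. There are thus $2^{h^2}$ embeddings of $\mathbb Q(\lambda)$ in $\mathbb C$ that fix this subfield, and each extends to $\mathbb Q(z)$.

Let $k(x,v)$ be the input whose first half is $x$ and whose second half has a single 1, in position $h+v$. Consider the equations in $(z',t)\in\mathbb C^{m+h}$
$$(1+\beta_xt_v)\,Q_{k(x,v)}(z')=1\quad\text{for all }x,v,\qquad\qquad\sum_xQ_{k(x,v)}(z')=c_v\quad\text{for all }v .$$
They imply $\phi(t_v)=c_v$. So $t$ takes finitely many values on their solution set, and is constant on each irreducible component. Each embedding carries $(z,\lambda_{h+1},\ldots,\lambda_n)$ to a point of this set with a different $t$. The set therefore has at least $2^{h^2}$ components.

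By Bézout's inequality, any number of equations of degree at most $U+1$ in $m+h$ complex variables define at most $(U+1)^{m+h}$ irreducible components (Heintz and Schnorr [1980]). Hence $(m+h)\log_2(U+1)\ge h^2$. Since $h\le m/2$, this gives the inequality in (a). The size bound follows by treating any replicas as ordinary nodes.

For the construction in (b), write
$$p(k)=\kappa\,A(k)\prod_{l\ne k}Z(l),\qquad\kappa=1\Big/\prod_{l\in\Omega_K}Z(l).$$
This is a polynomial of degree one in $\kappa$ and at most $2^n$ in each parameter. For a small rational $\eta>0$, write $\kappa$ and each parameter as a rational number plus $\eta\varepsilon$, each with its own $\varepsilon\in[0,1]$. Expand $p(k)$ in these $\varepsilon$'s, with rational coefficients.

As $\eta\to0$, the constant term tends to $p(k)\in(0,1)$, and the sum of the absolute values of the other coefficients tends to zero. Fix $\eta$ so that, for every $k$, the expansion stays in $[0,1]$ whatever values in $\{0,1\}$ are substituted for its nonconstant monomials.

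Let $b\ge2$ be an integer and $d=\lceil(n+1)/\log_2b\rceil$. For each parameter's $\varepsilon$ and each $0\le u<d$, provide $b-1$ independent coins of bias $\varepsilon^{b^u}$. Provide one more coin for the $\varepsilon$ of $\kappa$. Writing exponents in base $b$ expresses every monomial as the expectation of a product of distinct coins. Substitute these products into the expansion, and output 1 with the resulting probability. The output node has a rational table, and the output is 1 with probability $p(k)$.

This solution has $m\le(2n+1)d+1$ and $U\le6n^2b$. With $b=\lfloor U_0/(6n^2)\rfloor$, we have $U\le U_0$ and $\log b=\Omega(\log U_0)$. Since $\log_2U_0\le n$, it follows that $m=O(n^2/\log U_0)$, matching (a). □

## 6. CONCLUSIONS

A finite and exact diagram need not contain the table produced by Bayes' Theorem. Grouping the rows lets one number stand for a whole group of denominators, at the cost of simulating every member of the group. The lower bounds show that this exchange is essentially the best possible in two settings: a single generic arc with nested predecessors and probabilities bounded below, and a generic diagram of bounded treewidth when degree is charged along with size.

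Two gaps remain. When the predecessor sets of an arc are not nested, our upper and lower bounds on the number of new numbers do not meet. When entries of any degree are allowed and every table is counted, we know only that the least size of a solution for generic naive Bayes lies between $\Omega(n^2/\log n)$ and $2^{n/2}\,\mathrm{poly}(n,L)$. The last theorem shows that a substantially larger lower bound would have to account for the rational tables as well as the irrational numbers.

## REFERENCES

Chan, H. and Darwiche, A. [1st ed. 2003]. Reasoning about Bayesian network classifiers. *Proc. UAI*.

Cheuk, A. and Boutilier, C. [1997]. Structured arc reversal and simulation of dynamic probabilistic networks. *Proc. UAI*.

Dechter, R. [1999]. Bucket elimination: a unifying framework for reasoning. *Artificial Intelligence* 113.

Feldman, D., Impagliazzo, R., Naor, M., Nisan, N., Rudich, S. and Shamir, A. [1993]. On dice and coins: models of computation for random generation. *Information and Computation* 104.

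Geiger, D., Verma, T. and Pearl, J. [1990]. Identifying independence in Bayesian networks. *Networks* 20.

Heckerman, D. and Breese, J. [1996]. Causal independence for probability assessment and inference using Bayesian networks. *IEEE Trans. Systems, Man, and Cybernetics A* 26.

Heintz, J. and Schnorr, C. P. [1980]. Testing polynomials which are easy to compute. *Proc. STOC*.

Heintz, J. and Sieveking, M. [1980]. Lower bounds for polynomials with algebraic coefficients. *Theoretical Computer Science* 11.

Keane, M. and O'Brien, G. [1994]. A Bernoulli factory. *ACM Trans. Modeling and Computer Simulation* 4.

Montgomery, P. [1987]. Speeding the Pollard and elliptic curve methods of factorization. *Mathematics of Computation* 48.

Mossel, E. and Peres, Y. [2005]. New coins from old: computing with unknown bias. *Combinatorica* 25.

Paes Leme, R. and Schneider, J. [2022]. Multiparameter Bernoulli factories. arXiv:2202.07216.

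Shachter, R. D. [1985]. Intelligent probabilistic inference. *Proc. First Workshop on Uncertainty in Artificial Intelligence*.

Shachter, R. D. [1998]. Bayes-Ball: the rational pastime. *Proc. UAI*.

Stichtenoth, H. [2009]. *Algebraic Function Fields and Codes*, 2nd ed. Springer.

Webb, S., Goliński, A., Zinkov, R., Siddharth, N., Rainforth, T., Teh, Y. W. and Wood, F. [2018]. Faithful inversion of generative models for effective amortized inference. *Proc. NeurIPS*.

Yao, A. [1990]. Coherent functions and program checkers. *Proc. STOC*.
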